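# SIZING, WEAK SECANT UPDATES, AND CONJUGATE GRADIENT RATES BEYOND QUADRATICS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dennis and Wolkowicz obtained in 1993 a member of the Broyden class by following a weak secant update with a BFGS update. In this paper their update is sized at every iteration and used with strong Wolfe line searches. Let $f$ be convex and $C^2$, with a minimizer at distance $R$ from the starting point. Suppose that, on the initial level set, the Hessian is bounded by a matrix $A$ with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, and that it satisfies a weak secant inequality with constant $M$ along rays from the minimizer. For convex polynomials of degree $m$ one can take $M=(m-1)^2$. With a safeguard on the Oren–Luenberger factor, whose one parameter is a suitable multiple of $M$, the error falls below $\epsilon$ in

$$O\Big(\inf_{\beta>0}\Big\{\sum_i\log^+\frac{\lambda_i}{\beta}+\sqrt{\frac{\beta R^2}{\epsilon}}\Big\}+M\log\frac{\lambda_1R^2}{\epsilon}\Big)$$

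iterations. The constant depends only on the line search parameters, and the method does not use $A$ or $R$. On convex polynomials of fixed degree, the error after $k$ steps is therefore $O(\operatorname{trace}(A)R^2/k^3)$. No deterministic first-order method improves on the infimum by more than a logarithmic factor, even on quadratics, and for power-law spectra in high dimension none improves on it by more than a constant. Without the safeguard, the method has no sizing parameter and needs $O(nM\log(\lambda_1R^2/\epsilon))$ iterations in dimension $n$.

**Key words.** quasi-Newton methods, sizing, self-scaling, weak secant updates, Broyden class, convex optimization, iteration complexity

**AMS subject classifications.** 65K05, 90C25, 90C53, 90C60

## 1. Introduction.

This paper concerns the number of iterations that a secant method needs for the problem

$$\min_{x\in\mathbb R^n}f(x),$$

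where $f$ is convex, has a continuous Hessian $G$, and attains its minimum at $x^*$. At a point $x_k$ with gradient $g_k$, such a method searches along $-H_kg_k$, where $B_k=H_k^{-1}$ is symmetric positive definite (s.p.d.). It then chooses $B_{k+1}$ so that

$$B_{k+1}s_k=y_k,\qquad s_k=x_{k+1}-x_k,\quad y_k=g_{k+1}-g_k .$$

Oren and Luenberger [1] proposed multiplying $B_k$ by a scalar before it is updated. Dennis and Wolkowicz [2], who call this *sizing*, derived it from a least-change principle for the measure

$$\omega(A)=\frac{\operatorname{trace}(A)/n}{\det(A)^{1/n}}.$$

They preferred $\omega$ to the usual condition number because it depends on the whole spectrum. They also introduced rank-one *weak secant updates*. An inverse weak update followed by a BFGS update, which we call the DW update, gave the best method in their tests. In keeping with the experience of Shanno and Phua [3], that method was sized at the first iteration only. Their work raises two questions. What can be guaranteed for a method that is sized throughout? Is the speed of such a method governed by the whole spectrum of the Hessian?

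Global and superlinear convergence of the DW method on uniformly convex functions is proved in [4]. Convergence of some methods that are sized at every step is proved in [5], [6]. On quadratics with exact line searches, the methods reduce to conjugate gradients, for which bounds involving all the eigenvalues are classical [7], [8].

For nonquadratic functions, the explicit global bounds are much weaker. If $f$ is strongly convex, BFGS has a linear rate governed by the condition number, followed by a superlinear phase when the Hessian is Lipschitz [9], [10]. Without strong convexity, the best published dimension-free rate that we know for a line search method of the Broyden class is the $O(1/k)$ rate of [11]. Nesterov's method achieves $O(1/k^2)$ [12].

Faster rates have been obtained by placing Hessian approximations inside accelerated proximal schemes; see [13], and [14] for bounds of cube-root type. The adaptive subspace methods of [15] have spectrum-dependent complexity on quadratics. They need $\tilde O(\epsilon^{-3/7})$ gradients on convex functions whose Hessians are Lipschitz and have bounded trace at each point. These are not line search secant methods, and their hypotheses differ from ours.

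We show that a sized secant method obeys a bound of conjugate gradient type on a large class of nonquadratic functions. Let $B_0=I$ and $R=\|x_0-x^*\|$. Suppose that $G$ is bounded on the initial level set by a matrix $A$ with eigenvalues $\lambda_1\ge\dots\ge\lambda_n\ge0$. With $\log^+\xi=\log\max\{1,\xi\}$, put

$$D(\beta)=\sum_{i=1}^n\log^+\frac{\lambda_i}{\beta},\qquad N(\epsilon)=\inf_{\beta>0}\Big\{D(\beta)+\sqrt{\frac{\beta R^2}{\epsilon}}\Big\},\qquad \Lambda=\log\frac{\lambda_1R^2}{\epsilon}.\tag{1.1}$$

Thus $N(\epsilon)$ charges a logarithmic price for each eigenvalue above $\beta$, and Nesterov's price for the rest. Suppose also that the curvature along rays from $x^*$ exceeds its secant estimate by at most a factor $M$, in the sense of (2.5) below.

Our main result, Theorem 5.1, is that the DW update with safeguarded sizing and any strong Wolfe steps reaches error $\epsilon$ in

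$$O\big(N(\epsilon)+M\Lambda\big)\tag{1.2}$$

iterations, when the parameter of the safeguard is a suitable multiple of $M$. The cost of nonlinearity is added to the cost of the quadratic problem and does not multiply it.

In §2 we state the method and compute $M$ for several classes of functions. In §3 we show that each update either increases a determinant or decreases the gradient in the current metric, apart from a loss due to the safeguard. Sized BFGS leaves that determinant constant, and it is the weak secant update that supplies the increase.

In §4 we estimate the distance to $x^*$ in the current metric. This gives an $O(nM\Lambda)$ bound for unmodified Oren–Luenberger sizing. For convex polynomials of fixed degree, that is the order achieved by optimal cutting plane methods [16], [17]. In §5 we prove (1.2) and compare it with a lower bound, and §6 discusses the limits of the results.

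Determinant arguments for secant methods go back to Powell [18]; see also [19], [20]. Comparing a determinant with the distance to the solution in a varying metric is the idea behind space dilation and ellipsoid methods [16], [21].

## 2. Preliminaries.

We write $X\le Y$ when $Y-X$ is positive semidefinite. We often omit the index $k$ and write $+$ for $k+1$. As in [2], let

$$a=y^tHy,\qquad b=y^ts,\qquad c=s^tBs,$$

and write the Broyden class as

$$B_\phi=B-\frac{Bss^tB}{c}+\frac{yy^t}{b}+(1-\phi)\,c\,ww^t,\qquad w=\frac yb-\frac{Bs}{c}.\tag{2.1}$$

Here $\phi=1$ is BFGS and $\phi=0$ is DFP. Put

$$z=1-\frac{b^2}{ac}\in[0,1).$$

The DW update has $\phi=1/(b/c+z)$ [2, Theorem 4.5(iv)]. Hoshino's update [22] has $\phi=1/(b/c+1)$.

Fix $0<\eta_1<\eta_2<1$. The steps will satisfy the strong Wolfe conditions

$$f(x+s)\le f(x)+\eta_1g^ts,\qquad |g_+^ts|\le\eta_2|g^ts|.\tag{2.2}$$

Such steps exist because $f$ is bounded below. We set

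$$\eta=\eta_1(1-\eta_2),\qquad \nu=(1-\eta_2^2)/2 .$$

The letter $C$ denotes positive constants that depend only on $\eta_1$ and $\eta_2$.

**ALGORITHM 2.1.** Given $x_0$, an s.p.d. matrix $B_0$, and $T\ge1$, set $\pi_0=1$ and $S_{-1}=0$. While $g_k\ne0$, do the following.

1. Take any step $s_k=-\alpha_kH_kg_k$, $\alpha_k>0$, that satisfies (2.2).
2. Set
$$\tau_k=\frac{c_k}{\pi_kb_k},\qquad S_k=S_{k-1}+\sqrt{\tau_k},\qquad \gamma_k=\min\Big\{1,\frac{S_k^2}{T^2\tau_k}\Big\}.$$
3. Set $\sigma_k=b_k/(\gamma_kc_k)$ and $\pi_{k+1}=\sigma_k\pi_k$.
4. Obtain $B_{k+1}$ by applying (2.1) to $\sigma_kB_k$, with
$$\frac1{\gamma_k+1}\le\phi_k\le\frac1{\gamma_k+z_k}.\tag{2.3}$$

Sizing changes $b/c$ to $\gamma$ and leaves $z$ unchanged. The upper limit in (2.3) is therefore the DW update of the sized matrix, and the lower limit is Hoshino's. Our results hold throughout this interval. Positive definiteness is verified in Lemma 3.1.

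If $T=1$, then $\gamma_k=1$ for all $k$, and $\sigma_k=b_k/c_k$ is the Oren–Luenberger factor. If $T>1$, this factor is changed only when $\sqrt{\tau_k}$ exceeds the fraction $1/T$ of the running sum $S_k$. We call this the safeguard. An iteration takes $O(n^2)$ operations besides the line search and the gradient.

The change of variables $x\mapsto B_0^{1/2}x$ preserves (2.2) and all the scalars in the algorithm. We therefore take $B_0=I$ from now on. Let $\mathcal L=\{x:f(x)\le f(x_0)\}$. This convex set contains $x^*$ and all the iterates. We assume throughout that

$$0\le G(x)\le A\qquad\text{for all }x\in\mathcal L.\tag{2.4}$$

It follows that $\|g_0\|\le\lambda_1R$ and $f(x_0)-f(x^*)\le\lambda_1R^2/2$. We consider only $0<\epsilon\le\lambda_1R^2/2$, so that $\Lambda\ge\log2$.

The weak secant condition of [2] rests on the approximation $s^tGs\approx y^ts$. We need one side of it, up to a factor, for steps issuing from $x^*$. We say that $f$ satisfies the *weak secant inequality* with constant $M\ge1$ and tolerance $\epsilon$ if

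$$(x-x^*)^tG(x)(x-x^*)\le M\big(\nabla f(x)^t(x-x^*)+\epsilon\big)\qquad\text{for all }x\in\mathcal L.\tag{2.5}$$

Tolerance zero is allowed in this definition.

**PROPOSITION 2.1.** *Let $m\ge2$, and let $l_1,l_2,\dots$ be finitely many affine functions. Then* (2.5) *holds in the following cases.*

(i) *If $f$ is a convex polynomial of degree at most $m$, it holds with $M=(m-1)^2$ and tolerance zero.*

(ii) *If $\Delta=\sup_{\mathcal L}\|x-x^*\|$ is finite and the $m$th derivative of $f$ is $L_m$-Lipschitz on $\mathcal L$, it holds for each $\epsilon>0$ with*
$$M=(m-1)^2\max\big\{1,(L_m\Delta^{m+1}/\epsilon)^{1/m}\big\}.$$

(iii) *If $f=\sum_i|l_i|^m$, where $m$ need not be an integer, it holds with $M=2(m-1)$ and tolerance zero.*

(iv) *If $f$ is a positive combination of the functions $\log(1+\exp l_i)$ and $\mathcal L$ is bounded, it holds with $M=1+\max_i\sup_{\mathcal L}|l_i(x)-l_i(x^*)|$ and tolerance zero.*

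*Proof.* Fix $x\in\mathcal L$, and let $e=x-x^*$ and $p=\nabla f(x)^te$. The function $\psi(\xi)=\nabla f(x^*+\xi e)^te$ is nondecreasing on $[0,1]$, with $\psi(0)=0$, $\psi(1)=p$, and $\psi'(1)=e^tG(x)e$.

We use Markov's inequality [23] in the following form. If a polynomial of degree at most $j$ maps an interval of length $h$ into an interval of length $\ell$, then its derivative on the first interval is at most $j^2\ell/h$ in absolute value. Applied to $\psi$, this gives (i).

For (ii), let $h=(m-1)^2/M\le1$. On $[1-h,1]$, the Taylor polynomial of $\psi$ at $1$ of degree $m-1$ differs from $\psi$ by at most $L_m\Delta^{m+1}h^m/m!\le\epsilon/2$. Its values there lie in an interval of length $p+\epsilon$. Hence $\psi'(1)\le(m-1)^2(p+\epsilon)/h$.

For (iii) and (iv), write $p=\int_0^1e^tG(x-\xi e)e\,d\xi$ and treat each term of $f$ separately. We may assume that the integrand for that term is positive at $\xi=0$, and we divide by this value.

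In (iii) the quotient is $|1-\kappa\xi|^{m-2}$ for some real $\kappa$. If $\kappa\le1$, its integral is at least $1/(m-1)$. If $\kappa>1$, its integral is
$$\frac{1+(\kappa-1)^{m-1}}{\kappa(m-1)}\ge\frac1{2(m-1)},$$
as one sees by separating $\kappa\le2$ from $\kappa\ge2$.

In (iv), the third derivative of $\log(1+\exp\xi)$ is bounded in absolute value by the second. The quotient is therefore at least $\exp(-\kappa\xi)$, where $\kappa=|l_i(x)-l_i(x^*)|$. Its integral is at least $1/(1+\kappa)$. □

A matrix $A$ satisfying (2.4) exists whenever $\mathcal L$ is bounded. It also exists for every convex polynomial that attains its minimum. Indeed, such a polynomial is constant along the recession directions of $\mathcal L$, and $\mathcal L$ is compact modulo those directions.

## 3. The determinant of a sized update.

The results of this section do not use (2.5). We remove the accumulated sizing by setting

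$$\bar B_k=B_k/\pi_k,\qquad Q_k=g_k^t\bar B_k^{-1}g_k,\qquad \rho_k=\gamma_k\tau_k=\min\{\tau_k,S_k^2/T^2\}.$$

Then $\bar B_0=I$, $s^t\bar Bs=\tau b$, and $\pi_+=1/\rho$. Define

$$u=\frac{\bar Bs}{\sqrt{\tau b}},\qquad v=\sqrt{\frac\tau b}\;y .$$

After division by $\pi_+$, the update becomes

$$\bar B_+=E+\gamma vv^t,\qquad E=\bar B-uu^t+(1-\phi)(v-u)(v-u)^t.\tag{3.1}$$

Since $u^ts=v^ts=\sqrt{\tau b}$, we have $Es=0$.

Let $d=-g^ts>0$. The vector $u$ is a negative multiple of $g$, and $u^t\bar B^{-1}u=1$. Together with (2.2), this gives

$$g=-\sqrt Q\,u,\qquad d^2=Q\tau b,\qquad b=(1+r)d\quad\text{with } r=g_+^ts/d\in[-\eta_2,\eta_2].\tag{3.2}$$

**LEMMA 3.1.** *The matrix $\bar B_+$ is* s.p.d. *If $g_+\neq0$, then*

$$\log\frac{\det\bar B_+}{\det\bar B}+\nu\log\frac{Q}{Q_+}\ \ge\ \nu^2-3\log\frac1\gamma.\tag{3.3}$$

*Proof.* The assertions are invariant under linear changes of variables, so suppose that $\bar B=I$. Then $u^tu=u^tv=1$ and $v^tv=ac/b^2=1/(1-z)$. Hence
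$$v=u+\zeta u',\qquad \zeta^2=\frac z{1-z},$$
where $u'$ is a unit vector orthogonal to $u$. (If $z=0$, omit the terms containing $u'$.) With $\chi=1+(1-\phi)\zeta^2$, formula (3.1) reads

$$\bar B_+=(I-uu^t-u'u'^t)+\gamma vv^t+\chi u'u'^t.\tag{3.4}$$

The upper limit in (2.3) and the inequality $\gamma\le1$ give
$$\chi\ge1+\frac{\gamma+z-1}{\gamma+z}\cdot\frac z{1-z}=\frac{\gamma}{(1-z)(\gamma+z)}\ge\frac\gamma{1-z^2}.$$
Thus $\bar B_+$ is s.p.d., and
$$\det\bar B_+=\gamma\chi\ge\frac{\gamma^2}{1-z^2}.$$

By (3.2), $y=\sqrt Q(1+r)v$, and so $g_+=g+y=\sqrt Q\,(rv+\zeta u')$. It follows from (3.4) that
$$\frac{Q_+}{Q}=\frac{r^2}\gamma+\frac{\zeta^2}\chi\le\frac{\eta_2^2+z(1+z)}\gamma\le\frac{1-2\nu+2z}{\gamma}.$$
Apply $-\log\xi\ge1-\xi$ to $1-z^2$ and to $1-2\nu+2z$. The left side of (3.3) is then at least
$$z^2+\nu(2\nu-2z)+(2+\nu)\log\gamma=(z-\nu)^2+\nu^2+(2+\nu)\log\gamma .$$
Since $\nu<1$ and $\gamma\le1$, this proves (3.3). □

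For the DW update with $\gamma=1$, the weak update multiplies the determinant by $1/(1-z)$, and the BFGS update that follows divides it only by $1+z$. If the net gain is small, then $z$ is small, and the line search has reduced $Q$.

We next bound the determinant from above. Here and later we use

$$\log(1+\xi^2)\le\xi\qquad(\xi\ge0),\tag{3.5}$$

which follows by differentiation.

**LEMMA 3.2.** *At each iteration,*

$$E\le\bar B-\tfrac14uu^t+3\rho\,\frac{yy^t}{b}.\tag{3.6}$$

*Moreover, for every $\beta>0$,*

$$\log\det\bar B_K\le D(\beta)+2\sqrt\beta\,S_{K-1}.\tag{3.7}$$

*Proof.* The lower limit in (2.3) gives $1-\phi\le\gamma/(1+\gamma)\le\min\{1/2,\gamma\}$. Also,
$$(v-u)(v-u)^t\le\tfrac32uu^t+3vv^t,\qquad \gamma vv^t=\rho\,yy^t/b .$$
These relations prove (3.6). With (3.1), they give
$$\bar B_K\le I+4\sum_{k<K}\rho_k\,\frac{y_ky_k^t}{b_k}.$$

Let $A_\beta$ be obtained from $A$ by raising to $\beta$ every eigenvalue that is smaller than $\beta$. Then $A\le A_\beta$, $I\le A_\beta/\beta$, and $\log\det(A_\beta/\beta)=D(\beta)$.

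We have $y=\bar Gs$, where $\bar G=\int_0^1G(x+\xi s)\,d\xi\le A_\beta$. The Cauchy–Schwarz inequality gives $yy^t/b\le\bar G$. Hence the vectors $\hat y_k=A_\beta^{-1/2}y_k/\sqrt{b_k}$ have length at most one, and
$$\bar B_K\le(A_\beta/\beta)^{1/2}\Big(I+4\beta\sum_{k<K}\rho_k\hat y_k\hat y_k^t\Big)(A_\beta/\beta)^{1/2}.$$
Adding $4\beta\rho_k\hat y_k\hat y_k^t$ to a matrix that is at least $I$ multiplies its determinant by at most $1+4\beta\rho_k$. Therefore
$$\log\det\bar B_K\le D(\beta)+\sum_{k<K}\log(1+4\beta\rho_k).$$
Now use (3.5) and $\rho_k\le\tau_k$. □

**THEOREM 3.1.** *Suppose that $K\ge1$ iterations have been made and $g_K\ne0$. Let $S=S_{K-1}$. Then, for every $\beta>0$,*

$$\nu^2K\le D(\beta)+2\sqrt\beta\,S+3T\big(1+\log(\sqrt{\lambda_1}\,S)\big)+\nu\log\frac{Q_0}{Q_K}.\tag{3.8}$$

*Proof.* By the definition of $\gamma_k$ and (3.5), $\log(1/\gamma_k)\le T\sqrt{\tau_k}/S_k$. For $k\ge1$,
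$$\frac{\sqrt{\tau_k}}{S_k}=1-\frac{S_{k-1}}{S_k}\le\log\frac{S_k}{S_{k-1}}.$$
Also $S_0^2=\tau_0=\|s_0\|^2/b_0\ge1/\lambda_1$. Thus

$$\sum_{k<K}\frac{\sqrt{\tau_k}}{S_k}\le1+\log(\sqrt{\lambda_1}\,S).\tag{3.9}$$

Sum (3.3) over $k<K$, and apply (3.7) and (3.9). □

## 4. The distance to the solution and Oren–Luenberger sizing.

By Theorem 3.1, a long run forces $S$ to be large or $Q_K$ to be small. We now show that either event makes the error small. Write

$$F_k=f(x_k)-f(x^*),\qquad \delta_k=F_k-F_{k+1},\qquad e_k=x_k-x^*,\qquad p_k=g_k^te_k,$$

and

$$P_k=e_k^t\bar B_ke_k,\qquad q_k=(u_k^te_k)^2=\frac{p_k^2}{Q_k},\qquad W_K=\sum_{k<K}q_k .$$

Then $P_0=R^2$. Convexity gives $p_k\ge F_k$, and the Cauchy–Schwarz inequality gives $p_k^2\le P_kQ_k$. By (3.2), $q=\tau bp^2/d^2$. Since $b\ge(1-\eta_2)d$ and $\delta\ge\eta_1d$, we obtain

$$\eta\,\frac{\tau_kF_k^2}{\delta_k}\le\eta\,\frac{\tau_kp_k^2}{\delta_k}\le q_k\le P_k.\tag{4.1}$$

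The first part of the next lemma is a weighted Hardy inequality, and we use the standard method of proof [24].

**LEMMA 4.1.** *For $K\ge1$,*

$$\sum_{k<K}\delta_kS_k^2\le\frac{4W_K}{\eta},\qquad F_KS_{K-1}^2\le\frac{W_K}\eta.\tag{4.2}$$

*If $F_K\ge\epsilon$ and $\max\{P_K,W_K\}\le\Gamma R^2$ for some $\Gamma\ge1$, then for every $\beta>0$,*

$$K\le C\Big(D(\beta)+\sqrt{\frac{\Gamma\beta R^2}{\epsilon}}+T(\Lambda+\log\Gamma)\Big).\tag{4.3}$$

*Proof.* Let $X=\sum_{k<K}\delta_kS_k^2$. Summation by parts, the Cauchy–Schwarz inequality, and (4.1) give
$$X+F_KS_{K-1}^2=\sum_{k<K}(S_k^2-S_{k-1}^2)F_k\le2\sum_{k<K}S_k\sqrt{\tau_k}\,F_k\le2\sqrt{XW_K/\eta}.$$
Dropping the second term on the left gives the first inequality in (4.2). The second follows from $2\sqrt{XW_K/\eta}\le X+W_K/\eta$.

Under the additional hypotheses,
$$S_{K-1}^2\le\frac{\Gamma R^2}{\eta\epsilon},\qquad Q_K\ge\frac{p_K^2}{P_K}\ge\frac{\epsilon^2}{\Gamma R^2},\qquad Q_0\le\lambda_1^2R^2 .$$
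Hence
$$\log(\sqrt{\lambda_1}\,S_{K-1})\le\tfrac12\big(\Lambda+\log(\Gamma/\eta)\big),\qquad \log(Q_0/Q_K)\le2\Lambda+\log\Gamma .$$
Substitute in (3.8), and recall that $T\ge1$ and $\Lambda\ge\log 2$. □

It remains to bound $P_K$ and $W_K$. The weak secant inequality enters only through the following lemma.

**LEMMA 4.2.** *If* (2.5) *holds and $F_k\ge\epsilon$, then*

$$P_{k+1}+\frac{q_k}8\le P_k+\frac{(60M)^2}{\eta}\,\rho_k\delta_k.\tag{4.4}$$

*If $f$ is quadratic and $T=1$, then*

$$P_{k+1}+\nu q_k\le P_k.\tag{4.5}$$

*Proof.* Since $Es=0$ and $e_+=e+s$, we have

$$P_+=e^tEe+\gamma(v^te_+)^2.\tag{4.6}$$

Let $h=e^t\bar Ge$, where $\bar G$ is the average Hessian along the step. Then
$$(y^te)^2\le bh,\qquad (y^te_+)^2=(y^te+b)^2\le2bh+2b^2 .$$
By (3.6) and (4.6),

$$P_+\le P-\frac q4+\rho\,(5h+2b).\tag{4.7}$$

To bound $h$, let $g(\xi)$ and $G(\xi)$ be the gradient and Hessian at $x+\xi s\in\mathcal L$, and put $e(\xi)=e+\xi s$, for $0\le\xi\le1$. The Cauchy–Schwarz inequality gives
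$$|(g(\xi)-g)^te|\le\int_0^1|s^tG(\xi')e|\,d\xi'\le\sqrt{bh}.$$
By convexity, $g(\xi)^ts\le g_+^ts\le b$. Therefore
$$g(\xi)^te(\xi)\le p+\sqrt{bh}+b .$$
We also have
$$e^tG(\xi)e\le2e(\xi)^tG(\xi)e(\xi)+2s^tG(\xi)s .$$
Apply (2.5) to the first term on the right and integrate. Since $\epsilon\le p$ and $M\ge1$,
$$h\le2M\big(2p+\sqrt{bh}+b\big)+2b\le4Mp+\frac h2+6M^2b .$$
Thus $h\le8Mp+12M^2b$. Using $b\le2d\le2\delta/\eta$ and the arithmetic-geometric mean inequality, we get
$$5h+2b\le40Mp+\frac{124M^2\delta}{\eta}\le\frac{\eta p^2}{8\delta}+\frac{3324M^2\delta}{\eta}.$$
Since $\rho\le\tau$, (4.1) gives $\rho\eta p^2/(8\delta)\le q/8$. Substitution in (4.7) proves (4.4).

Now let $f$ be quadratic and $T=1$. Then $\gamma=1$, $1-\phi\le1/2$, and
$$y^te=g^ts=-d,\qquad y^te_+=g_+^ts=rd .$$
Put
$$\xi=\frac{d^2}{bp}=\frac{(s^tGe)^2}{(s^tGs)(e^tGe)}\in(0,1].$$
By (3.2), $v^te=\xi\,u^te$ and $(v^te_+)^2=r^2\xi^2q$. Hence (3.1) and (4.6) give
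$$P_+\le P-q\big(1-\tfrac12(1-\xi)^2-\eta_2^2\xi^2\big).$$
The factor multiplying $q$ is concave in $\xi$. Its values at $0$ and $1$ are $1/2$ and $1-\eta_2^2$, so it is at least $\nu$. □

We can now treat the method that uses the Oren–Luenberger factor at every step.

**THEOREM 4.1.** *Assume* (2.4), *and let $T=1$. Suppose that $F_K\ge\epsilon$.*

(i) *If $f$ is quadratic, then $K\le C\,(N(\epsilon)+\Lambda)$.*

(ii) *If $f$ satisfies* (2.5), *then $K\le C\operatorname{rank}(A)\,M\Lambda$. In particular, $K\le Cnm^2\Lambda$ for every convex polynomial of degree $m$ that attains its minimum.*

*Proof.* For (i), summing (4.5) gives $P_K+\nu W_K\le R^2$. Apply (4.3) with $\Gamma=1/\nu$.

For (ii), we have $\rho_k=\tau_k$, and (4.1) gives $\tau_k\delta_k\le P_k\delta_k^2/(\eta F_k^2)$. Let $V_k=P_k+W_k/8$. By (4.4), (3.5), and the inequality $\delta_k/F_k\le\log(F_k/F_{k+1})$,
$$V_{k+1}\le V_k\Big(1+\Big(\frac{60M\delta_k}{\eta F_k}\Big)^2\Big)\le V_k\Big(\frac{F_k}{F_{k+1}}\Big)^{60M/\eta}\qquad(k<K).$$
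Since $\log(F_0/F_K)\le\Lambda$, we may take $\Gamma=8\exp(60M\Lambda/\eta)$ in (4.3). Choose $\beta=\epsilon/(\Gamma R^2)$. Then the square root in (4.3) equals one, and
$$D(\beta)\le\operatorname{rank}(A)(\Lambda+\log\Gamma),\qquad \Lambda+\log\Gamma\le CM\Lambda .\qquad\square$$

Part (ii) gives a global linear rate for convex polynomials even if the Hessian is singular at the solution.

## 5. Safeguarded sizing and optimal rates.

The estimate of $P_k$ in Theorem 4.1(ii) may grow like a power of $1/\epsilon$. This is harmless inside a logarithm, but it would spoil the square root in (4.3). The safeguard prevents this growth, because it allows the Hardy inequality to absorb the last term of (4.4).

**THEOREM 5.1.** *Let $f$ be convex and twice continuously differentiable, with minimizer $x^*$. Assume* (2.4) *and* (2.5), *and run Algorithm* 2.1 *with $T\ge480M/\eta$. If $f(x_K)-f(x^*)\ge\epsilon$, then*

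$$K\le C\,\big(N(\epsilon)+T\Lambda\big),\tag{5.1}$$

*where $C$ depends only on $\eta_1$ and $\eta_2$. In all but at most $CT\Lambda$ of these $K$ iterations, $\sigma_k$ is the Oren–Luenberger factor $b_k/c_k$.*

*Proof.* The function values decrease, so (4.4) applies for every $k<K$. Sum it, and use $\rho_k\le S_k^2/T^2$ and (4.2). This gives
$$P_K+\frac{W_K}8\le R^2+\frac{(60M)^2}{\eta T^2}\sum_{k<K}\delta_kS_k^2\le R^2+\Big(\frac{120M}{\eta T}\Big)^2W_K\le R^2+\frac{W_K}{16}.$$
Hence $P_K\le R^2$ and $W_K\le16R^2$. Apply (4.3) with $\Gamma=16$, and take the infimum over $\beta$, to obtain (5.1).

Finally, $\gamma_k<1$ only if $\sqrt{\tau_k}/S_k>1/T$. By (3.9), this happens at most $T(1+\log(\sqrt{\lambda_1}S_{K-1}))$ times. By (4.2), $S_{K-1}^2\le16R^2/(\eta\epsilon)$, which gives the last assertion. □

The choice $T=480M/\eta$ gives (1.2). The level $\beta$ appears only in the analysis, so one run satisfies the bound for every $\beta$. Take in turn $\beta=\lambda_1$, $\beta=(\operatorname{trace}A)^{2/3}(\epsilon/R^2)^{1/3}$, and $\beta=\epsilon/R^2$. Using $D(\beta)\le\operatorname{trace}(A)/\beta$ in the second case, we obtain

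$$N(\epsilon)\le\min\Big\{\Big(\frac{\lambda_1R^2}\epsilon\Big)^{1/2},\ 2\Big(\frac{\operatorname{trace}(A)R^2}{\epsilon}\Big)^{1/3},\ n\Lambda+1\Big\}.\tag{5.2}$$

The measure $\omega$ appears when (5.1) is written as a rate of convergence. Let $A_j=\operatorname{diag}(\lambda_1,\dots,\lambda_j)$ for $j\le\operatorname{rank}(A)$, and define

$$L(\kappa)=\max_j\ \exp(-\kappa/j)\,\frac{\operatorname{trace}(A_j)}{j\,\omega(A_j)}=\max_j\ \exp(-\kappa/j)\,(\lambda_1\cdots\lambda_j)^{1/j}.$$

This quantity replaces the Lipschitz constant $\lambda_1$ in Nesterov's estimate.

**COROLLARY 5.1.** *In Theorem* 5.1, *suppose that* (2.5) *holds with tolerance zero. Let $K\ge1$ and $\kappa=K/(3C)$, with $C$ as in* (5.1). *Then*

$$F_K\le\max\Big\{\frac{L(\kappa)R^2}{\kappa^2},\ \lambda_1R^2\exp(-\kappa/T)\Big\}.\tag{5.3}$$

*In particular, for convex polynomials of degree $m$ and $T=480(m-1)^2/\eta$, we have $F_K=O(\operatorname{trace}(A)R^2/K^3)$, with a constant depending only on $m$, $\eta_1$, and $\eta_2$.*

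*Proof.* We have $D(\beta)=\max_{j\ge0}\sum_{i\le j}\log(\lambda_i/\beta)$, so $D(L(\kappa))\le\kappa$. If $F_K>0$, apply (5.1) with $\epsilon=F_K$ to get
$$3\kappa\le\kappa+\sqrt{L(\kappa)R^2/F_K}+T\log(\lambda_1R^2/F_K).$$
One of the last two terms is at least $\kappa$, which proves (5.3).

Since $\omega\ge1$ and $\exp(-\kappa/j)\le j/\kappa$, we have $L(\kappa)\le\operatorname{trace}(A)/\kappa$. Also $\exp(-\kappa/T)\le6T^3/\kappa^3$. These inequalities give the last assertion. □

If no bound on $M$ is known, $T$ can be chosen from the iteration budget.

**COROLLARY 5.2.** *Assume* (2.4) *and* (2.5), *and run Algorithm* 2.1 *for $K$ iterations with $T=\sqrt K$. There is a constant $C'$, depending only on $\eta_1$ and $\eta_2$, such that the final error is less than $\epsilon$ whenever*
$$K\ge C'\big(N(\epsilon)+M^2+\Lambda^2\big).$$

*Proof.* If $C'\ge(480/\eta)^2$, Theorem 5.1 applies. Then $F_K\ge\epsilon$ would imply
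$$K\le CN(\epsilon)+C\sqrt K\Lambda\le CN(\epsilon)+\tfrac12K+\tfrac12C^2\Lambda^2 .$$
This is impossible for sufficiently large $C'$. □

We now show that the term $N(\epsilon)$ is essentially unavoidable. The proof places the classical construction of Nemirovski–Yudin and Nesterov [16], [12] in a leading eigenspace of $A$.

**PROPOSITION 5.1.** *Consider the convex quadratics that have Hessian at most $A$ and a minimizer at distance $R$ from $x_0$. Suppose that a deterministic method, which may know $A$ and $R$, reaches error at most $\epsilon$ on all of them using $K_*$ evaluations of the function and gradient. Let $j=2K_*+2$. Then*
$$N(\epsilon)\le(\Lambda+2)\,j .$$
*If also $j\le n$, and $i^\theta\lambda_i$ is nondecreasing in $i$ for some $\theta\ge0$, then*
$$N(\epsilon)\le(\theta+2)\,j .$$

*Proof.* Set $\lambda_i=0$ for $i>n$. We first show that

$$\lambda_jR^2\le2j^2\epsilon.\tag{5.4}$$

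We may assume that $\lambda_j>0$ and $x_0=0$. Let $m=K_*+1$, and let $\mathcal E$ be spanned by eigenvectors for $\lambda_1,\dots,\lambda_j$. For orthonormal $v_1,\dots,v_m\in\mathcal E$, put
$$f(x)=\frac{\lambda_j}8\Big[\Big(\frac R{\sqrt m}-v_1^tx\Big)^2+\sum_{i=1}^{m-1}(v_i^tx-v_{i+1}^tx)^2\Big].$$
The Hessian is at most $\lambda_j$ times the projector onto $\mathcal E$, and hence at most $A$. The minimum value $0$ is attained at $(R/\sqrt m)\sum_iv_i$, which has norm $R$.

Let $x^{(1)},\dots,x^{(m-1)}$ be the queries of the method, and let $x^{(m)}$ be its output. Once $x^{(i)}$ is known, choose $v_i$ orthogonal to $x^{(1)},\dots,x^{(i)}$ and to $v_1,\dots,v_{i-1}$. This is possible because $2i-1<j$. The value and gradient at $x^{(i)}$ then depend only on $v_1,\dots,v_i$, so the construction is consistent.

At $x^{(m)}$, the $m$ quantities that are squared in $f$ have sum $R/\sqrt m$. Hence $f(x^{(m)})\ge\lambda_jR^2/(8m^2)$, which proves (5.4).

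For $\beta=\max\{\lambda_j,\epsilon/R^2\}$, we have $D(\beta)\le j\Lambda$, and (5.4) gives $\sqrt{\beta R^2/\epsilon}\le2j$. This proves the first assertion. For the second, take $\beta=\lambda_j$ and use
$$D(\lambda_j)\le\theta\sum_{i\le j}\log(j/i)\le\theta j .\qquad\square$$

Free line searches do not evade this bound. On a quadratic, one additional evaluation determines the function and gradient along the whole search line.

The table collects the upper bounds, up to factors depending on $\eta_1$ and $\eta_2$. In the safeguarded rows, $T=480M/\eta$, with $M$ supplied by Proposition 2.1. In the logistic row, $f$ is the mean of the functions $\log(1+\exp l_i)$ with $\|\nabla l_i\|\le1$. There we may take $A$ to be the mean of the matrices $\nabla l_i\nabla l_i^t/4$, whose trace is at most $1/4$.

*Iterations needed to reach error $\epsilon$.*

| Convex objective | Sizing | Iterations |
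|---|---|---|
| quadratic | Oren–Luenberger | $N(\epsilon)+\Lambda$ |
| polynomial of degree $m$ | Oren–Luenberger | $nm^2\Lambda$ |
| polynomial of degree $m$ | safeguarded | $N(\epsilon)+m^2\Lambda$ |
| $\sum_i\lvert l_i\rvert^m$, $m\ge2$ | safeguarded | $N(\epsilon)+m\Lambda$ |
| logistic, $\Delta<\infty$ | safeguarded | $(R^2/\epsilon)^{1/3}+(1+\Delta)\Lambda$ |
| Lipschitz $m$th derivative, $m\ge2$, $\Delta<\infty$ | safeguarded | $N(\epsilon)+m^2\big(1+(L_m\Delta^{m+1}/\epsilon)^{1/m}\big)\Lambda$ |

## 6. Concluding remarks.

Under (2.4) and (2.5), the sized DW update with a scalar safeguard attains a spectral bound of conjugate gradient type, at an additional cost of $O(M\Lambda)$ iterations. It uses no explicit momentum, regularization, or eigenvalue estimate, and the accuracy of its line search is fixed.

Each ingredient of [2] has a role in the proof. Sizing ties the weight of $yy^t$ to the current metric, so the error term in (4.7) can be compared with $q_k$ at each step. The weak update makes the determinant grow. That growth is limited by the geometric means of the leading eigenvalues, which is how $\omega$ enters the rate.

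The argument does not cover the two endpoints of the convex class. For sized BFGS, $\chi=1$ in Lemma 3.1, and the determinant does not grow. For sized DFP, the term $-uu^t$ cancels in (3.1), and (3.6) is lost. We have not proved that these methods, or methods sized only once, violate (5.1).

The results have several limits.

- They count iterations. For a polynomial of degree $m$, the restriction to a search line is determined by $m+1$ function values, so one gradient per iteration suffices. For general $f$, we have not bounded the cost of the line search.
- The constants, including the threshold for $T$, are large, and we report no numerical tests.
- We make no claim of superlinear convergence with unit steps, which continual sizing can destroy [5].
- The nonquadratic results need the weak secant inequality.

For $m\ge4$, the last row of the table shows that the cost of this inequality is of lower order than $\epsilon^{-1/3}$. We leave open whether a sized secant method can attain $N(\epsilon)$, up to logarithmic terms, under (2.4) alone.
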